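# Counting Candidate Full Sets for Rectilinear Steiner Minimal Trees in a Page

Claude

*Autonomous unpublished manuscript*

Exact algorithms for rectilinear Steiner minimal trees often begin by listing candidate full sets, the sets of terminals that pass certain necessary tests. For $n$ independent uniform terminals in the unit square, Salowe and Warme showed that the expected number of candidates of size $k$ is $O(n^2)$ for constant $k$ and $O(1)$ for $k=\Omega(n)$. We give short counting proofs of both statements, using only their tests. For $2\le k\le n$, the expectation is at most $2k(128k^2)^{k-1}n$ and at most $n^2(12\sqrt n)^{k-2}/(k-2)!$. In particular, the expected number of candidates of all sizes is $e^{O(\sqrt n)}$.

## 1. INTRODUCTION

Let $V$ be a set of $n$ terminals in the plane. The algorithm of Salowe and Warme [5] lists the subsets of $V$ that survive seven tests and then assembles a rectilinear Steiner minimal tree from the survivors. Their running times are experimental, and they do not label any one theorem as the main one. We take the main theorem to be their two-part bound on the number of survivors, which is the theoretical support for the method.

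**Theorem** (Salowe and Warme [5, Theorems 9 and 10]). *For $n$ independent uniform terminals in the unit square, the expected number of candidate full sets of size $k$ is $O(n^2)$ if $k$ is constant, and it is $O(1)$ if $k=\Omega(n)$.*

We prove each part by one counting argument. For small $k$, we mark terminals at random. Up to a factor depending only on $k$, a set is no more likely to be a candidate than to consist of one terminal and its nearest marked neighbors. There are at most $n$ sets of the latter kind. For large $k$, the pigeonhole principle shows that the backbone of a tree has, on average, only $O(\sqrt n)$ terminals that can be attached to it.

Section 2 states the tests, and Section 3 discusses earlier work. The entire proof is in Section 4. It needs no integral, tail estimate, or bound on the length of a tree, and it quotes no result about Steiner trees. Section 5, on which the proof does not depend, verifies that the tests are necessary and treats two other readings of "candidate."

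## 2. TERMINOLOGY

All distances are rectilinear: $\|a-b\|=|x_a-x_b|+|y_a-y_b|$. The set $V$ consists of $n$ *terminals* drawn independently and uniformly from $Q=[0,1]^2$. We assume that no two terminals share an $x$- or a $y$-coordinate, as is true with probability 1. A *$k$-set* is a subset of $V$ of size $k$, where $2\le k\le n$.

Let $\delta(a,b)$ be the length of a longest edge on the path from $a$ to $b$ in a minimum spanning tree for $V$. Every sequence of terminals leading from $a$ to $b$ has a step of length at least $\delta(a,b)$. Indeed, deleting that longest edge splits the tree in two, and some step joins the two parts and could replace the edge.

**Bottleneck test.** A $k$-set $K$ passes if $\|a-b\|\le (k-1)\,\delta(a,b)$ for all distinct $a,b\in K$.

For an ordered pair of distinct terminals $a,b$, the *backbone* $\widehat{ab}$ has two *legs*: the horizontal segment from $a$ to $(x_b,y_a)$ and the vertical segment from there to $b$. Suppose that the perpendicular from another terminal $t$ to a leg $l$ has its foot on $l$ and has length $h$. We call $t$ *eligible* for $l$ if no terminal is at distance less than $h$ from both $t$ and $l$.

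**Backbone test.** A $k$-set $K$ passes if, for some distinct $a,b\in K$, every terminal in $K-\{a,b\}$ is eligible for a leg of $\widehat{ab}$.

A *candidate full set* is a set that passes both tests. The bottleneck test is Test 2 of [5, Section 5.1.3], and it also follows from Test 1 there. The backbone test follows from Tests 4 and 5. Every set that survives the tests of [5] is therefore a candidate in our sense, and our upper bounds apply to the survivors.

## 3. LITERATURE SURVEY

Hwang [4] discovered the backbone structure of full rectilinear Steiner trees. In the worst case, exponentially many such trees survive the usual empty-region tests; see Fößmeier and Kaufmann [2] and Fuchs et al. [3].

For constant $k$, Salowe and Warme [5] find an empty region whose area is proportional to the squared diameter of the set, and they integrate over the distance to a farthest terminal. Zachariasen [7] obtained a near-linear bound for constant $k$, and he observed about $4n$ trees in all in experiments with stronger tests. Wulff-Nilsen [6] proved the bound $O(n\pi^k)$ for trees of Hwang's form whose lunes are empty and disjoint.

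The linear order in our Theorem 1 is thus not new, and the dependence on $k$ in [6] is better than ours. Even the calculation in [5] gives a linear bound once the exponent $k-2$ in the value of its last integral is corrected to $k-1$. Our contribution for small $k$ is the proof, which uses neither Hwang's form nor lunes. We keep the idea of an empty region from [5] and the standard observation that a row of occupied squares supplies a path with short steps. We replace the integration by the random sampling device of Clarkson and Shor [1].

For $k=\Omega(n)$, the only earlier proof we know is in [5]. It notes that long segments on one side of a backbone must be well separated. It then uses two pairings and a recurrence to bound the length of a full tree by $O(\log k)$, deduces that most of its terminals lie in a strip, and applies a Chernoff bound. The separation property and the strip in our Theorem 2 come from that proof, and the list of eligible terminals comes from the implementation in [5]. The new step is to apply the separation property once to the whole list instead of to each $k$-set. This removes the pairings, the recurrence, the length bound, and the Chernoff bound. We know of no earlier statement of the resulting bounds in Corollary 1(3) and (4).

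## 4. THE NUMBER OF CANDIDATE FULL SETS

### 4.1. Sets of Small Cardinality

**Theorem 1.** *For $n$ independent uniform terminals in $Q$ and $2\le k\le n$, the expected number of $k$-sets passing the bottleneck test is at most $2k(128k^2)^{k-1}n$.*

*Proof.* Mark each terminal independently with probability $p=1/(128k^2)$. The *cluster* of a terminal $a$ consists of $a$ and the $k-1$ other marked terminals nearest to $a$, if there are that many. (Break ties by index.) There are at most $n$ clusters.

Fix $k$ indices, let $K$ be the corresponding $k$-set, and condition on the positions of its terminals. Choose $a\in K$, let $b$ be a terminal of $K$ farthest from $a$, and put $D=\|a-b\|$ and $s=D/(8k)<1$.

Cut the straight segment from $a$ to $b$ into $2k$ parts of rectilinear length $4s$. For each of the $2k-1$ division points, fix an axis-parallel square of side $s$ that contains the point and lies in $Q$. If every square contains a terminal, then there is a sequence of terminals from $a$ to $b$ with steps of length at most $2s+4s+2s=D/k$. In that case $\delta(a,b)\le D/k$, and $K$ fails the test. So $K$ passes only if some square is missed by all $n-k$ other terminals:

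$$P[K\text{ passes}]\le 2k\,(1-s^2)^{n-k}.$$

On the other hand, $K$ is the cluster of $a$ whenever all of $K-\{a\}$ is marked and no terminal outside $K$ is both marked and within distance $D$ of $a$. A rectilinear ball of radius $D$ has area $2D^2$, and $p\cdot 2D^2=s^2$. Hence

$$P[K\text{ is a cluster}]\ge p^{k-1}(1-s^2)^{n-k}.$$

It follows that $P[K\text{ passes}]\le 2k\,p^{1-k}\,P[K\text{ is a cluster}]$. This holds for all positions of $K$, so it holds unconditionally. Summing over $K$, and recalling that there are at most $n$ clusters, gives the bound $2k\,p^{1-k}n$. ■

### 4.2. Sets of Large Cardinality

**Theorem 2.** *For $n$ independent uniform terminals in $Q$ and $2\le k\le n$, the expected number of $k$-sets passing the backbone test is at most*

$$n^2\,\frac{(12\sqrt n)^{k-2}}{(k-2)!}.$$

*Proof.* Fix one of the fewer than $n^2$ ordered pairs $a,b$, condition on their positions, and put $r=\lceil\sqrt n\,\rceil$. Call another terminal $t$ *near* if $|y_t-y_a|\le 1/r$ or $|x_t-x_b|\le 1/r$, and *far* otherwise. These terminals are near independently, each with probability at most $4/r$. Let $X$ be the number of near terminals.

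At most $4r$ far terminals are eligible for a leg of $\widehat{ab}$. To see this, cut each leg into $r$ pieces of length at most $1/r$. Suppose that two far terminals $t$ and $t'$ lie on the same side of a leg $l$, with their feet in the same piece, at distances $h>h'>1/r$ from $l$. Then

$$\|t-t'\|\le 1/r+h-h'<h.$$

Thus $t'$ is at distance less than $h$ from both $t$ and $l$, and $t$ is not eligible for $l$. Each side of each of the $2r$ pieces therefore accounts for at most one eligible far terminal.

Put $Y=X+4r$ and $j=k-2$. At most $Y$ terminals are eligible, so at most $\binom Yj$ sets of size $k$ pass the test with this backbone. Regard $Y$ as a sum of independent 0–1 variables with means $q_1,q_2,\dots$, where $4r$ of the variables are constantly 1. Then $\sum_i q_i\le 4n/r+4r\le 12\sqrt n$, and

$$E\binom Yj=\sum_{i_1<\dots<i_j}q_{i_1}\cdots q_{i_j}\le\frac{(\sum_i q_i)^j}{j!}\le\frac{(12\sqrt n)^j}{j!}.$$

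Summing over the pairs $a,b$ completes the proof. ■

The first two parts of the following corollary contain the theorem of Salowe and Warme.

**Corollary 1.** *For $n$ independent uniform terminals in $Q$, the expected number of candidate full sets*

1. *of size $k$ is $O(n)$ if $k$ is constant;*
2. *of size $k$ is $n^{-\Omega(n)}$ if $k=\Omega(n)$;*
3. *of size at least $66\sqrt n+2$ tends to 0;*
4. *of all sizes is at most $n^2e^{12\sqrt n}$.*

*Proof.* Part 1 is Theorem 1. Since $j!\ge (j/e)^j$, the bound in Theorem 2 is at most $n^2(12e\sqrt n/j)^j$ for $j=k-2\ge1$. This gives part 2. It also gives part 3, because the last expression is at most $n^22^{-j}$ when $j\ge 66\sqrt n$. For part 4, sum the bound in Theorem 2 over $k$. ■

## 5. REMARKS ON CORRECTNESS

We first verify that the tests keep the sets that an exact algorithm needs. A *Steiner minimal tree* is a shortest rectilinear network connecting a given set of terminals. Its *Steiner points* are its nonterminal branch points, and its *edges* are the paths between consecutive terminals or Steiner points. Cutting the tree at its terminals divides it into *full components*.

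A set $K$ is *full* if its terminals are leaves in every Steiner minimal tree for $K$. It is *full with respect to $V$* if it is also the terminal set of a full component of some Steiner minimal tree for $V$. A tree with $k$ leaves has at most $k-2$ branch points, so a path in a full component on $k$ terminals has at most $k-1$ edges.

We use Hwang's theorem [4] in the following form: *a full set $K$ with distinct $x$-coordinates and distinct $y$-coordinates has a Steiner minimal tree consisting of a backbone $\widehat{ab}$, with $a,b\in K$, and one perpendicular from each other terminal of $K$ to a leg.* The rest is the standard exchange argument, as in [5].

**Theorem 3.** *If the terminals have distinct $x$-coordinates and distinct $y$-coordinates, every $k$-set that is full with respect to $V$ passes both tests.*

*Proof.* Take a Steiner minimal tree for $V$ with a full component on the set $K$, and replace that component by Hwang's tree $F$. The result is again a Steiner minimal tree. Deleting an edge of $F$ of length $h$ leaves two parts. They are at distance at least $h$, since otherwise they could be rejoined more cheaply. Every terminal lies in one of the parts, so no terminal is at distance less than $h$ from both.

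Applied to the perpendicular from $t$ to a leg $l$, this shows that $t$ is eligible for $l$. Now let $u,v\in K$ be distinct, and delete a longest edge of the path in $F$ from $u$ to $v$. Some edge of the minimum spanning tree path from $u$ to $v$ joins the two parts, so $\delta(u,v)\ge h\ge\|u-v\|/(k-1)$. ■

The two proofs in [5] use somewhat different properties of candidates than we do. Our arguments also cover the classes of sets defined by those properties.

*Empty lunes.* The proof of Theorem 9 in [5] uses empty lunes along a path in place of the bottleneck test. The *lune* of an edge $uv$ is the set of points at distance less than $\|u-v\|$ from both $u$ and $v$. Suppose that $K$ is required only to have a tree of Hwang's form in which no lune contains a terminal. In the notation of Theorem 1, the path from $a$ to $b$ has an edge $uv$ with $\|u-v\|\ge D/(k-1)>8s$. An axis-parallel square of side $s$ containing $(u+v)/2$ lies in the lune of $uv$, so it is empty. Both $u$ and $v$ take their coordinates from terminals of $K$, so $K$ determines at most $k^4$ possible midpoints. Fixing one square in $Q$ for each midpoint proves Theorem 1 for this class, with $k^4$ in place of the factor $2k$.

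*Sets that are merely full.* The proof of Theorem 10 in [5] uses only that $K$ is full, without reference to the other terminals. A full set is full with respect to itself. Theorems 2 and 3, applied with $V=K$, show that $k$ uniform points form a full set with probability at most

$$k^2\,\frac{(12\sqrt k)^{k-2}}{(k-2)!}=k^{-k/2}e^{O(k)}.$$

There are at most $2^n$ choices of $K$, so for $k=\Omega(n)$ the expected number of full $k$-sets is again $n^{-\Omega(n)}$.

## 6. CONCLUSIONS

Both parts of the theorem of Salowe and Warme follow from elementary counting, and the second holds already when $k$ is a sufficiently large constant times $\sqrt n$. The experiments in [5, 7] suggest that the expected total number of sets surviving all the tests used there is linear in $n$. We have not proved this. It would require better bounds for sizes between a constant and $O(\sqrt n)$.

## REFERENCES

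[1] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** (1989) 387–421.

[2] U. Fößmeier and M. Kaufmann, On exact solutions for the rectilinear Steiner tree problem. Part I: Theoretical results. *Algorithmica* **26** (2000) 68–99.

[3] B. Fuchs, W. Kern, and X. Wang, The number of tree stars is $O^*(1.357^k)$. *Algorithmica* **49** (2007) 232–244.

[4] F. K. Hwang, On Steiner minimal trees with rectilinear distance. *SIAM J. Appl. Math.* **30** (1976) 104–114.

[5] J. S. Salowe and D. M. Warme, Thirty-five-point rectilinear Steiner minimal trees in a day. *Networks* **25** (1995) 69–87.

[6] C. Wulff-Nilsen, Bounding the expected number of rectilinear full Steiner trees. *Networks* **56** (2010) 1–10.

[7] M. Zachariasen, Rectilinear full Steiner tree generation. *Networks* **33** (1999) 125–143.
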